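\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\heading}[1]{\vskip .3cm \noindent \textbf{#1}\hskip .4cm}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\BAL}{\textnormal{\textbf{[BAL]}}}
\newcommand{\SUP}{\textnormal{\textbf{[SUP]}}}
\newcommand{\w}{\omega}
\newcommand{\f}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Joint Posterior Beliefs in Networks of Mediators}
\author{Claude}
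\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privately informed players who listen to a network of partially informed, non-strategic mediators, on a finite state space with a common prior. The mediators talk for finitely many rounds over channels with arbitrary audiences. Two conditions, \emph{balance} and \emph{support consistency}, characterize the profiles of posteriors about the state that can be induced with positive probability. With $k$ mediators, $k+1$ rounds always suffice. For one mediator and one public channel, the result reduces to the main theorem of Lagziel and Lehrer (2025). We also characterize convexity of the feasible set for every network, any number of players, and each strictly positive prior. For rational data, implementability is decidable in polynomial time when the target beliefs have a common support, and it is coNP-complete in general.
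\end{abstract}

\bigskip
\noindent\emph{Journal of Economic Literature} classification numbers: C72, D82, D83, D85.

\newpage

\section{Introduction}

Which beliefs can be induced when information is spread among several providers and each listener follows only part of their conversation? Agencies, experts, and news outlets know different things. They brief one another, sometimes in private, and they address overlapping audiences. A listener must interpret what she hears in light of her own information and of the exchanges she may have missed.

\citet{LL} answer this question for a single mediator who sends a single public signal. Their main theorem says that a joint posterior is implementable exactly when its support is measurable for the mediator and certain likelihood ratios multiply to one along cycles and loops. Their argument rests on the fact that all players update by one likelihood function, which is constrained by one partition. Both features are lost when messages are private or when there are several mediators.

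This paper removes both restrictions. We allow any finite number of mediators, each with his own partition, and any finite collection of channels. A channel has one speaker and an audience, which may contain both players and mediators. The mediators follow a randomized protocol for finitely many rounds. Public announcements, private signals, chains of intermediaries, and conversations among the players themselves are all special cases. Like Lagziel and Lehrer, we abstract from incentives and ask whether a given profile of posteriors about the state can arise with positive probability.

Our main tool is a decomposition of what each player hears into \emph{sources}. A source is a group of mediators who are linked by channels that the player does not hear, together with those channels of the group that she does hear. Her likelihood function is a product with one factor per source, and two players who share a source share its factor. The main theorem shows that, apart from a condition on supports, this is the only restriction. In particular, the positive values of the factors of different sources can be chosen independently, up to scale. This holds even when the sources have mediators and channels in common, and even when the links inside a source run in one direction only.

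\heading{Two rating agencies and four investors: motivating example.}
A bond is sound or unsound with equal probabilities, and agencies $A$ and $B$ both know which. Each agency publishes two newsletters. There are four uninformed investors, indexed by $(p,q)\in\{1,2\}^2$. Investor $(p,q)$ reads newsletter $p$ of $A$ and newsletter $q$ of $B$. Let $o_{pq}$ denote her posterior odds that the bond is sound. Can the agencies induce
\[
o_{11}=o_{22}=2,\qquad o_{12}=o_{21}=\tfrac12\,?
\]

If the agencies do not communicate, then $o_{pq}$ is the product of a likelihood ratio that depends on $p$ and one that depends on $q$. Hence
\begin{equation}\label{eq:intro}
o_{11}\,o_{22}=o_{12}\,o_{21},
\end{equation}
and the target is infeasible. The restriction involves all four investors, since any three of them can be given arbitrary positive odds.

Now give $A$ a confidential line to $B$. If the bond is sound, $A$ chooses uniformly among the instructions ``all'', $(1,1)$, and $(2,2)$. If it is unsound, $A$ chooses uniformly among ``all'', $(1,2)$, and $(2,1)$. He passes the instruction to $B$. Under ``all'', the four newsletters print a star. Under $(p,q)$, only the two that investor $(p,q)$ reads do so. Investor $(1,1)$ then sees two stars with probability $\frac23$ if the bond is sound and $\frac13$ otherwise, and the other investors are treated symmetrically. So the target is reached whenever the instruction is ``all''.

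The line helps although it tells $B$ nothing new about the bond. It must also be confidential: if all investors overhear it, Eq.~\eqref{eq:intro} holds again, however many rounds are allowed.

\heading{The characterization.}
Eq.~\eqref{eq:intro} is an instance of \emph{balance consistency}. Take a list of likelihood ratios in which every information cell of every source appears equally often in numerators and in denominators. The condition requires their product to be one. \emph{Support consistency} concerns zeros. If behaviors that the target deems possible can be spliced together at some state, then that state cannot be ruled out. Theorem~\ref{th:main} states that the two conditions are necessary and sufficient. For targets with full support, the second is vacuous.

We use the theorem to determine when the feasible set is convex (Theorem~\ref{th:convex}). The answer is new even for one public mediator. In that model, Lagziel and Lehrer characterize convexity for a single player and for all priors simultaneously. We show that, for any number of players and each given prior, convexity holds exactly when an explicit bipartite graph is a forest.

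\heading{Related literature.}
The closest work is \citet{LL}, from which we take the question, the notion of a joint belief, and the posterior likelihood function. Their conditions build on the cycle tests for common priors of \citet{RN} and \citet{HS}, and on the information loops of \citet{LLW}. \citet{Morton} describes the algebraic relations among conditional probabilities of a single distribution.

Testing a product form by multiplicative equations is a known idea. \citet{GMS} characterize log-linear models by such equations and a support condition, and \citet{KR} obtain similar equations for consistent assessments. Proposition~\ref{prop:dual} below is a duality argument of this kind. When all channels are public, Theorem~\ref{th:main} follows quickly from it. The new difficulty comes from unheard channels, where one protocol must realize prescribed factors for many overlapping sources.

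The product form of transcript probabilities, and the cut-and-paste argument that we use for supports, are standard in communication complexity \citep{KN}. Our sources are analogous to the components by which \citet{TP} factorize causal models with hidden variables. \citet{Evans} proves that their constraints describe discrete models of this type up to further inequalities. We prescribe likelihoods only up to scale and only at one signal, and we obtain an exact description. The protocol in our proof combines three familiar devices: guessing and then discarding failed runs, as in \citet{Pearle}; checking labels locally, as in \citet{KKP}; and assigning probabilities of different orders of magnitude, as in \citet{KW}.

A separate literature studies \emph{distributions} of posteriors. \citet{ABST} characterize the feasible distributions under private signals about a binary state. \citet{BTXZ} compare systems of channels operated by one fully informed sender. \citet{AH} and \citet{PSSZ} study long conversations between two parties. Our object is a single realized profile, and our results do not describe such distributions.

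\heading{The structure of the paper.}
Section~\ref{sec:prelim} sets up the model and defines sources, balanced lists, and splices. Section~\ref{sec:main} contains the consistency conditions and the main theorem. Section~\ref{sec:convex} treats convexity. Section~\ref{sec:ext} discusses approximation, the length of the required lists, and computation. Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

The state space $\Omega$ is finite and carries a strictly positive common prior $\mu$. There is a set $N=\{1,\dots,n\}$ of players and a disjoint set $M$ of $k\ge1$ mediators. Player $i$ has a partition $\cP_i$ of $\Omega$, and mediator $j$ has a partition $F_j$. The cells containing $\w$ are $\cP_i(\w)$ and $F_j(\w)$. For nonempty $K\subseteq M$, the partition $F_K$ has cells $F_K(\w)=\bigcap_{j\in K}F_j(\w)$.

A \emph{network} is a finite set $\cC$ of channels. Each channel $c$ has a speaker $\sigma(c)\in M$ and an audience contained in $(M\cup N)\setminus\{\sigma(c)\}$, whose members \emph{hear} $c$. Let $\cC_i$ be the set of channels that player $i$ hears. It is convenient to add a fictitious listener $0$ who hears $\cC_0=\bigcup_{i\in N}\cC_i$. We call the elements of $N\cup\{0\}$ \emph{observers}.\footnote{To let player $i$ speak, add a mediator with partition $\cP_i$ who hears what she hears from others, and put her in the audience of all his channels. A correlation device is a mediator with the trivial partition.}

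\subsection{Protocols and Bayesian updating}

Communication lasts finitely many rounds. In each round, one letter from a finite alphabet is sent on every channel. A \emph{plan} of mediator $j$ specifies the letters he sends in each round as a function of the letters he heard in earlier rounds. A \emph{protocol} $\tau$ consists of the number of rounds, the alphabet, and an $F_j$-measurable kernel from $\Omega$ to the plans of each mediator $j$. Plans are drawn independently given the state. Randomization during the conversation is included, since a mediator can make all his draws in advance.

A \emph{signal} $s=(s_c)_{c\in\cC_0}$ lists a string of letters, one per round, for every channel that some player hears. Given $\tau$ and $s$, the likelihood function of observer $i$ is
\[
L_i(\w)=\Pr\nolimits_\tau\bigl(\text{every }c\in\cC_i\text{ carries }s_c\mid\w\bigr).
\]
Note that $L_i\ge L_0$. If $L_0$ is positive somewhere on $P\in\cP_i$, then the posterior of player $i$ on $P$ is
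\begin{equation}\label{eq:bayes}
\frac{\mu(\w)L_i(\w)}{\sum_{\w'\in P}\mu(\w')L_i(\w')},\qquad \w\in P.
\end{equation}

\subsection{Joint beliefs and PL functions}

\begin{definition}
A \emph{joint belief} $\JB$ consists of a nonempty set $\Omega_+\subseteq\Omega$ and, for every player $i$ and every $P\in\cP_i$ that meets $\Omega_+$, a distribution $\JB_{i,P}$ on $P$ that is positive on $P\cap\Omega_+$. A protocol and a signal \emph{implement} $\JB$ if $\{\w:L_0(\w)>0\}=\Omega_+$ and every $\JB_{i,P}$ is given by Eq.~\eqref{eq:bayes}.
\end{definition}

Every signal of positive probability implements exactly one joint belief. For a player $i$, let $D_i$ be the union of her cells that meet $\Omega_+$, and let $S_i$ be the union of the supports of her beliefs $\JB_{i,P}$. Thus $\Omega_+\subseteq S_i\subseteq D_i$. Set $D_0=\Omega$ and $S_0=\Omega_+$.

We say that $\JB$ has \emph{common support} if $S_i=\Omega_+$ for all $i$, and \emph{full support} if $\Omega_+=\Omega$. The joint beliefs of \citet{LL} are those with common support in which any two players agree on the odds between states that neither can distinguish. Private messages can destroy both properties, so we assume neither.

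A \emph{comparison} is a triple $(i,\w,\w')$, where $i\in N$ and $\w,\w'\in S_i$ lie in one cell $P\in\cP_i$. The \emph{posterior likelihood} (PL) function assigns to it the number
\[
\f_i(\w,\w')=\frac{\JB_{i,P}(\w)}{\JB_{i,P}(\w')}\cdot\frac{\mu(\w')}{\mu(\w)}.
\]
A distribution is determined by its support and its odds. Therefore $(\tau,s)$ implements $\JB$ if and only if
\begin{align}
\{\w\in D_i:L_i(\w)>0\}&=S_i &&\text{for every observer }i,\label{eq:zeros}\\
L_i(\w)/L_i(\w')&=\f_i(\w,\w') &&\text{for every comparison }(i,\w,\w').\label{eq:ratios}
\end{align}

\subsection{Sources of information}

A \emph{relay} is a sequence of mediators $j_0,\dots,j_d$, with $d\ge0$, in which each $j_{r+1}$ hears a channel of $j_r$. For an observer $i$, let $R_i$ be the set of mediators from whom a relay leads to the speaker of a channel in $\cC_i$. These are the mediators who can affect what $i$ hears. If a member of $R_i$ hears a channel, then its speaker is also in $R_i$.

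\begin{definition}[Source]
Join two members of $R_i$ by an edge if one of them hears a channel of the other that is not in $\cC_i$. A \emph{source} of $i$ is a pair $\kappa=(K_\kappa,O_\kappa)$, where $K_\kappa$ is a connected component of this graph and $O_\kappa=\{c\in\cC_i:\sigma(c)\in K_\kappa\}$. The set of sources of $i$ is denoted by $\cK_i$.
\end{definition}

Two observers share a source when both coordinates of the pair agree. We write $F_\kappa$ for $F_{K_\kappa}$, and we call
\[
H_\kappa=\{c:\sigma(c)\in K_\kappa\}\setminus O_\kappa
\]
the set of \emph{hidden channels} of $\kappa$. The next lemma explains the role of sources. (See Appendix~\ref{app:factor} for the proof.)

\begin{lemma}\label{lem:factor}
For every protocol and signal, there are $F_\kappa$-measurable functions $Z_\kappa\ge0$, one for each source, such that $L_i=\prod_{\kappa\in\cK_i}Z_\kappa$ for every observer $i$.
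\end{lemma}

\subsection{Balanced lists and splices}

Fix a joint belief. The first notion takes the place of cycles and loops.

\begin{definition}[Balanced list]
A list of comparisons $(i_r,\w_r,\w_r')_{r=1}^m$, with repetitions allowed, is \emph{balanced} if, for every source $\kappa$ and every cell $x\in F_\kappa$,
\[
\#\{r:\kappa\in\cK_{i_r},\ \w_r\in x\}=\#\{r:\kappa\in\cK_{i_r},\ \w_r'\in x\}.
\]
\end{definition}

The second notion concerns supports. A \emph{scenario} is a pair $a=(\kappa,x)$ such that, for some observer $i$, we have $\kappa\in\cK_i$ and $x$ is a cell of $F_\kappa$ that meets $S_i$. It records that the target requires source $\kappa$ to be able to produce its part of the signal on $x$. The scenario \emph{fits} mediator $j$ at $\w$ if $j\in K_\kappa$ and $x\subseteq F_j(\w)$. It gives each channel the \emph{label}
\[
\ell_a(c)=\begin{cases}a,&c\in H_\kappa,\\ *,&c\notin H_\kappa.\end{cases}
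\]
For a channel that the source speaks on or hears, the label $*$ means that the channel carries its part of the signal. The label $a$ means that it carries whatever this scenario requires.

\begin{definition}[Splice]\label{def:splice}
For an observer $i$, an \emph{$i$-splice at $\w$} is a family of scenarios $(a_j)_{j\in R_i}$ such that
\begin{enumerate}[(i)]
\item $a_j$ fits $j$ at $\w$ for every $j\in R_i$;
\item $\ell_{a_{\sigma(c)}}(c)=*$ for every $c\in\cC_i$;
\item $\ell_{a_j}(c)=\ell_{a_{\sigma(c)}}(c)$ whenever $j\in R_i$ hears $c$.
\end{enumerate}
\end{definition}

In a splice, different mediators may act out different scenarios, which may come from different observers. Conditions (ii) and (iii) ensure that neither $i$ nor a member of $R_i$ notices.

\begin{example}[The motivating example revisited]
Call the newsletters $A_1,A_2,B_1,B_2$, and let $g$ and $b$ be the sound and unsound states. Without the line, investor $(p,q)$ has the sources $(\{A\},\{A_p\})$ and $(\{B\},\{B_q\})$. The list
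\[
\bigl((1,1),g,b\bigr),\quad\bigl((2,2),g,b\bigr),\quad\bigl((1,2),b,g\bigr),\quad\bigl((2,1),b,g\bigr)
\]
is balanced, and the product of its PL values is $o_{11}o_{22}/(o_{12}o_{21})$. If all investors overhear the line, it is added to both sources of $A$, and the list remains balanced. If the line is confidential, investor $(p,q)$ has the single source $(\{A,B\},\{A_p,B_q\})$. No source is then shared, and the list is no longer balanced.
\end{example}

\section{Consistency conditions and main result}\label{sec:main}

\subsection{Balance and support consistency}

\begin{definition}
\emph{Balance consistency} \BAL{} holds if $\prod_{r=1}^m\f_{i_r}(\w_r,\w_r')=1$ for every balanced list.
\end{definition}

\begin{definition}
\emph{Support consistency} \SUP{} holds if, for every observer $i$, each state of $D_i$ at which there is an $i$-splice belongs to $S_i$.
\end{definition}

Condition \SUP{} depends on the joint belief only through $S_0,\dots,S_n$, and it always holds under full support. Condition \BAL{} says that the PL function has the product form of Lemma~\ref{lem:factor}. We state this with an error term, which is used in Section~\ref{sec:approx}. (See Appendix~\ref{app:dual}.)

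\begin{proposition}\label{prop:dual}
Let $\eta\ge0$. There is a strictly positive function $h$ on the scenarios such that, for every comparison $(i,\w,\w')$,
\begin{equation}\label{eq:h}
\left|\log\f_i(\w,\w')-\sum_{\kappa\in\cK_i}\log\frac{h(\kappa,F_\kappa(\w))}{h(\kappa,F_\kappa(\w'))}\right|\le\eta,
\end{equation}
if and only if $\prod_{r=1}^m\f_{i_r}(\w_r,\w'_r)\le\exp(m\eta)$ for every balanced list. For $\eta=0$, this condition is \BAL.
\end{proposition}

Under common support, splices can be eliminated from \SUP. Let $\mathcal B_i$ be the set of components of the graph on $R_i$ in which two mediators are joined if one hears a channel of the other that \emph{no} player hears. Write $F_B(\Omega_+)$ for the union of the cells of $F_B$ that meet $\Omega_+$. (See Appendix~\ref{app:common}.)

\begin{proposition}\label{prop:common}
A joint belief with common support satisfies \SUP{} if and only if, for every observer $i$,
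\[
D_i\cap\bigcap_{B\in\mathcal B_i}F_B(\Omega_+)\subseteq\Omega_+.
\]
\end{proposition}

\subsection{Main characterization: implementation in a network}

\begin{theorem}[Main characterization]\label{th:main}
Fix the partitions, the prior, a network with $k$ mediators, and a joint belief $\JB$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Some protocol and signal implement $\JB$.
\item $\JB$ satisfies \BAL{} and \SUP.
\item Some protocol with $k+1$ rounds and some signal implement $\JB$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its main part is the construction of a protocol. A mediator may belong to many sources, and he may be unable to learn what their other members know. So each mediator \emph{guesses} a scenario that fits his own cell and sends its labels. He raises an alarm if the labels he hears contradict his guess, and alarms are passed on through the network.

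Many combinations of guesses pass this test, including combinations that mix different sources. We choose the probabilities so that one combination dominates the factor of each source on each relevant cell: the one in which all its members guess that source and that cell. The implicit function theorem then compensates for all other combinations at once, which makes the implementation exact.

\begin{remark}
The bound $k+1$ cannot be lowered by more than one. Arrange the mediators in a directed line, let only the first be informed, and let the players hear only the last. Then no information reaches the players before round $k$.
\end{remark}

\begin{remark}
As in \citet{LL}, the signal is only required to have positive probability, and in our construction this probability may be very small. Also, a joint belief specifies beliefs about the state. When messages are private, it does not specify a player's beliefs about the messages that others received.
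\end{remark}

\subsection{The case of one public mediator}

Suppose that there is one mediator, with partition $F$, and one channel, heard by all players. Consider a joint belief in the sense of \citet{LL}, so that $\f_i(\w,\w')$ does not depend on $i$. Their graph on $\Omega_+$ joins the states that some player cannot distinguish. \emph{Internal consistency} requires the product of $\f$ to be one along every walk whose endpoints share an $F$-cell. \emph{External consistency} requires the same of every cyclic sequence of walks in which each walk ends in the $F$-cell where the next begins, and successive walks lie in different components.

Here there is just one source, and Proposition~\ref{prop:common} reduces \SUP{} to $F$-measurability of $\Omega_+$. View a comparison as an arc from $F(\w)$ to $F(\w')$. A list is balanced when in-degrees equal out-degrees, so it splits into \emph{closed chains}, in which $\w_r'\in F(\w_{r+1})$ cyclically. Both of the conditions above concern closed chains, so \BAL{} implies them.

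Conversely, assume both conditions and take a closed chain. Whenever $\w'_r$ and $\w_{r+1}$ lie in one component, insert a walk between them. By internal consistency, this leaves the product unchanged. What results is a closed walk or a sequence covered by external consistency, so the product is one. Thus Theorem~1 of \citet{LL} is a special case of Theorem~\ref{th:main}.

\section{Convexity of the feasible set}\label{sec:convex}

We say that the feasible set is \emph{convex} if every convex combination of two implementable joint beliefs with the same sets $S_0,\dots,S_n$ is implementable. The combination uses one weight for all players and cells. For one public mediator, this is the definition of \citet{LL}.

Introduce a variable $z_{\kappa,x}$ for each source $\kappa$ of a player and each $x\in F_\kappa$. Call $\kappa\in\cK_i$ \emph{active} on $P\in\cP_i$ if $P$ meets at least two cells of $F_\kappa$. Define
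\begin{equation}\label{eq:Q}
Q_{i,P}(z)=\sum_{\w\in P}\mu(\w\mid P)\prod_{\substack{\kappa\in\cK_i\\ \text{active on }P}}z_{\kappa,F_\kappa(\w)}.
\end{equation}
Let $\cQ$ be the set of nonconstant polynomials obtained in this way. Equal polynomials are counted once, even if they come from different cells or players. Let $A_Q$ be the set of exponent vectors of the monomials of $Q$, and set
\[
W=\operatorname{span}\{\alpha-\alpha':\alpha,\alpha'\in A_Q,\ Q\in\cQ\},\qquad
\delta=\sum_{Q\in\cQ}(|A_Q|-1)-\dim W.
\]
The integer $\delta$ is nonnegative. It counts the independent restrictions on beliefs that remain after cells with equal polynomials are identified. (The next two results are proved in Appendices~\ref{app:convex} and~\ref{app:forest}.)

\begin{theorem}\label{th:convex}
Fix the partitions, the prior, and the network. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The feasible set is convex.
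\item The implementable joint beliefs with full support form a convex set.
\item $\delta=0$.
\end{enumerate}
\end{theorem}

For one public mediator, the criterion can be read from a graph. Each cell $P$ of a player induces a distribution $(\mu(f\mid P))_{f\in F}$ over the cells of the mediator. Let $\Gamma_\mu$ be the bipartite graph that joins each \emph{distinct} non-degenerate distribution of this form to the cells in its support. Let $\Gamma$ be the bipartite graph that joins each distinct set $P\in\bigcup_i\cP_i$ to the cells of $F$ that it meets.

\begin{corollary}\label{cor:forest}
Consider one mediator with one public channel, and any number of players.
\begin{enumerate}[(i)]
\item The feasible set is convex under $\mu$ if and only if $\Gamma_\mu$ is a forest.
\item If $\Gamma$ is a forest, the feasible set is convex under every strictly positive prior. Otherwise, the priors under which it is convex have Lebesgue measure zero.
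\end{enumerate}
\end{corollary}

For a single player, \citet{LL} show that $\Gamma$ has a cycle exactly when there is a fully informative loop. Part (ii) therefore extends the loop criterion of their Theorem~2, and their Proposition~2, to many players. Part (i) also identifies the exceptional priors. For instance, if $F$ is independent of each $\cP_i$ under $\mu$, then all cells induce one distribution, and the feasible set is convex however many cycles $\Gamma$ has.

\section{Extensions and applications}\label{sec:ext}

\subsection{Approximate implementation}\label{sec:approx}

When \BAL{} fails, the largest average violation along a balanced list equals the distance to the feasible set, measured in log-odds.

\begin{corollary}
Let $\JB$ satisfy \SUP, and let $\eta\ge0$. The following are equivalent.
\begin{enumerate}[(i)]
\item Some implementable joint belief with the same sets $S_0,\dots,S_n$ has a PL function $\f'$ with $|\log\f-\log\f'|\le\eta$ on all comparisons.
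\item The product of $\f$ along every balanced list of length $m$ is at most $\exp(m\eta)$.
\end{enumerate}
\end{corollary}

Indeed, (i) implies (ii) because $\f'$ satisfies \BAL. Given (ii), take $h$ from Proposition~\ref{prop:dual}, and let the belief of player $i$ on $P\cap S_i$ be proportional to $\mu(\w)\prod_{\kappa\in\cK_i}h(\kappa,F_\kappa(\w))$. This joint belief satisfies \BAL{} and \SUP, so Theorem~\ref{th:main} applies.

\subsection{Why cycles and loops are not enough}

With one public mediator, it suffices to test closed chains that visit each cell of $F$ at most once. These have length at most $|\Omega|$. A second mediator changes this, even if all communication is public. (See Appendix~\ref{app:long}.)

\begin{proposition}\label{prop:long}
For every $m\ge2$, there is an environment with $4m$ states, one player, and two mediators with one public channel each, that has the following property. Some joint belief with full support is not implementable, although its PL product is one along every balanced list of length at most $2^{m-1}$.
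\end{proposition}

\subsection{Testing implementability}

The length of these lists is no obstacle to computation. The only hard part of the test is the pattern of zeros. (See Appendix~\ref{app:complexity}.)

\begin{theorem}\label{th:complexity}
Suppose that the partitions and the network are listed explicitly, and that all probabilities are rational numbers written in binary.
\begin{enumerate}[(i)]
\item Implementability of joint beliefs with common support is decidable in polynomial time.
\item Implementability of general joint beliefs is coNP-complete. This remains so when the prior is uniform and the players have no private information.
\end{enumerate}
\end{theorem}

Hence, unless $\mathrm P=\mathrm{NP}$, condition \SUP{} has no efficiently testable replacement of the kind that Proposition~\ref{prop:common} provides under common support.

\section{Conclusion}

The multiplicative description of joint posteriors found by \citet{LL} extends from one public mediator to every finite network of mediators. The network determines the sources of each player. Shared sources generate the equations that beliefs must satisfy, and splices determine which states cannot be excluded. The same structure yields an exact criterion for convexity at each prior. Two questions remain open here: the largest probability with which a given joint belief can be induced, and the beliefs about other players' messages that can accompany it.

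\appendix
\section{Proofs}

\subsection{The proof of Lemma~\ref{lem:factor}}\label{app:factor}

We first record two facts about a source $\kappa\in\cK_i$.

\begin{enumerate}
\item[(S1)] $H_\kappa\cap\cC_i=\emptyset$, and every channel outside $H_\kappa$ that a member of $K_\kappa$ speaks on or hears belongs to $\cC_i$.
\item[(S2)] From every member of $K_\kappa$, a relay inside $K_\kappa$ with at most $k-1$ steps leads to the speaker of a channel in $O_\kappa$.
\end{enumerate}

For channels with speakers in $K_\kappa$, (S1) holds by definition. If a member of $K_\kappa$ hears a channel whose speaker is outside $K_\kappa$, then that speaker lies in another component of $R_i$, so the channel is in $\cC_i$. For (S2), take a shortest relay to the speaker of a channel in $\cC_i$. Only its last member speaks on such a channel. Hence all its steps use channels outside $\cC_i$, and it stays in $K_\kappa$.

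Let $t=(t_c)$ assign strings to channels. Let $g_j(\w,t)$ be the probability at $\w$ that the plan of $j$, when fed the strings $t_c$ on the channels he hears, produces the strings $t_c$ on his own channels. This function is $F_j$-measurable in $\w$, and it depends on $t$ only through the channels that $j$ speaks on or hears.

Members of $R_i$ hear only members of $R_i$. By induction on the rounds, their channels carry $t$ if and only if each of their plans reproduces $t$ in the above sense. By independence, this event has probability $\prod_{j\in R_i}g_j(\w,t)$. Their channels are partitioned into $\cC_i$ and the sets $H_\kappa$, $\kappa\in\cK_i$. Fix $t_c=s_c$ on $\cC_i$ and sum over the remaining strings. By (S1), the sum factorizes as $L_i=\prod_{\kappa\in\cK_i}Z_\kappa$, where
\begin{equation}\label{eq:Z}
Z_\kappa(\w)=\sum_{(t_c)_{c\in H_\kappa}}\ \prod_{j\in K_\kappa}g_j(\w,t),
\end{equation}
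and $t_c=s_c$ on all other channels that members of $K_\kappa$ speak on or hear. This expression is $F_\kappa$-measurable and does not refer to $i$. \qed

\medskip
Eq.~\eqref{eq:Z} has an interpretation that we use below. In the \emph{isolated run} of $\kappa$, only the members of $K_\kappa$ follow the protocol, and every channel $c$ that they hear from outside $K_\kappa$ is made to carry $s_c$. By the same induction, $Z_\kappa(\w)$ is the probability that all channels of $O_\kappa$ carry $s$ in this run.

\subsection{The proof of Proposition~\ref{prop:dual}}\label{app:dual}

Let $\mathbf 1_a$ be the unit vector of scenario $a$. For a comparison $e=(i,\w,\w')$, write $\f(e)=\f_i(\w,\w')$ and
\[
v(e)=\sum_{\kappa\in\cK_i}\bigl(\mathbf 1_{(\kappa,F_\kappa(\w))}-\mathbf 1_{(\kappa,F_\kappa(\w'))}\bigr).
\]
A list is balanced exactly when its vectors sum to zero. Exchanging $\w$ and $\w'$ changes the signs of both $v(e)$ and $\log\f(e)$. So, with $\theta=\log h$, the system \eqref{eq:h} is equivalent to
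\[
v(e)\cdot\theta\ge\log\f(e)-\eta\qquad\text{for all comparisons }e.
\]
By Farkas' lemma, it is solvable if and only if $\sum_e y_e(\log\f(e)-\eta)\le0$ for all $y\ge0$ with $\sum_e y_ev(e)=0$. These vectors $y$ form a rational polyhedral cone, which is generated by its integer points. The integer points are the multiplicity vectors of balanced lists, and this proves the first assertion. The second follows because reversing all comparisons of a balanced list inverts its product. \qed

\subsection{The proof of Proposition~\ref{prop:common}}\label{app:common}

It suffices to show that there is an $i$-splice at $\w$ if and only if $F_B(\w)$ meets $\Omega_+$ for every $B\in\mathcal B_i$.

Take an $i$-splice at $\w$. Since $O_\kappa\subseteq\cC_0$ for every source, the speaker of a channel outside $\cC_0$ labels it by his own scenario. By Definition~\ref{def:splice}(iii), all members of $B$ therefore have one scenario $(\kappa,x)$. It fits them all, so $x\subseteq F_B(\w)$. By common support, $x$ meets $\Omega_+$.

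Conversely, choose $\w_B\in F_B(\w)\cap\Omega_+$ for each $B$. Since $R_i\subseteq R_0$, there is a source $\kappa\in\cK_0$ with $B\subseteq K_\kappa$. Give every member of $B$ the scenario $(\kappa,F_\kappa(\w_B))$, which fits him at $\w$. All these scenarios label every channel of $\cC_0$ by $*$. If a member of $B$ hears a channel outside $\cC_0$, then its speaker is in $B$ and has the same scenario. So this is an $i$-splice. \qed

\subsection{The proof of Theorem~\ref{th:main}}\label{app:main}

Statement (iii) trivially implies (i). We show that (i) implies (ii) and that (ii) implies (iii).

\heading{Part 1: Necessity.}
Let $(\tau,s)$ implement $\JB$. By Eq.~\eqref{eq:zeros} and Lemma~\ref{lem:factor}, $Z_\kappa$ takes a positive value on $x$ for every scenario $(\kappa,x)$. Let $h(\kappa,x)$ be this value. By Eq.~\eqref{eq:ratios}, $h$ satisfies \eqref{eq:h} with $\eta=0$, so \BAL{} holds.

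For each scenario $a=(\kappa,x)$, choose a term of Eq.~\eqref{eq:Z} that is positive on $x$. This gives strings $t^a$ on the channels that members of $K_\kappa$ speak on or hear. They satisfy $t^a_c=s_c$ whenever $\ell_a(c)=*$. By $F_j$-measurability, $g_j(\w,t^a)>0$ whenever $a$ fits $j$ at $\w$.

Let $(a_j)_{j\in R_i}$ be an $i$-splice at $\w\in D_i$. For each channel with speaker in $R_i$, put $t_c=t_c^{a_{\sigma(c)}}$. Suppose that $j\in R_i$ hears $c$. By Definition~\ref{def:splice}(iii), either $a_j=a_{\sigma(c)}$ or both scenarios label $c$ by $*$. In either case, $t_c=t_c^{a_j}$. Thus $t$ agrees with $t^{a_j}$ on every channel that $j$ speaks on or hears, and $g_j(\w,t)>0$. By Definition~\ref{def:splice}(ii), $t_c=s_c$ on $\cC_i$. Hence
\[
L_i(\w)\ge\prod_{j\in R_i}g_j(\w,t)>0,
\]
and Eq.~\eqref{eq:zeros} gives $\w\in S_i$. This proves \SUP.

\heading{Part 2: Sufficiency.}
Assume \BAL{} and \SUP, and take $h$ from Proposition~\ref{prop:dual} with $\eta=0$.

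\medskip\noindent\emph{Step 1: The protocol.}
The alphabet consists of the scenarios, the letter $*$, and an alarm $\bot$. The parameters are a number $\varepsilon>0$ and a weight $u_a>0$ for each scenario $a$. For each source $\kappa$, fix a leader in $K_\kappa$, and let $o_j(\kappa)$ be the number of channels in $O_\kappa$ whose speaker is $j$. At state $\w$, mediator $j$ guesses each scenario $a=(\kappa,x)$ that fits him at $\w$ with probability
\begin{equation}\label{eq:guess}
p_j(a)=\varepsilon^{\,k^2o_j(\kappa)+|K_\kappa|}\cdot
\begin{cases}u_a,&\text{if $j$ is the leader of }\kappa,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
With the remaining probability he makes no guess. All exponents are positive, so this is a valid lottery when $u$ is bounded and $\varepsilon$ is small. It depends on $\w$ only through $F_j(\w)$.

A mediator without a guess sends $\bot$ on all his channels in every round. A mediator with guess $a$ sends $\ell_a(c)$ on each of his channels $c$ in round~1. We say that a mediator \emph{passes} if he has a guess $a$ and every channel $c$ that he hears carried $\ell_a(c)$ in round~1. In each of the rounds $2,\dots,k+1$, a mediator sends $*$ on all his channels if he passed and has not yet heard $\bot$. Otherwise he sends $\bot$ on all of them. The signal $s$ has $*$ in every round on every channel of $\cC_0$.

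Suppose that a member of $K_\kappa$ does not pass. He sends $\bot$ in round~2, so by (S2) some channel of $O_\kappa$ carries $\bot$ by round $k+1$. This is true both in the actual run and in the isolated run of $\kappa$.

\medskip\noindent\emph{Step 2: Zeros.}
Let $\w\in D_i$ and $L_i(\w)>0$. Consider a run of positive probability at $\w$ in which $i$ hears only $*$. By the last observation, every member of $R_i$ passes. Their guesses fit them at $\w$, label $\cC_i$ by $*$, and agree on the labels of the channels they hear. So the guesses form an $i$-splice at $\w$, and \SUP{} yields $\w\in S_i$.

\medskip\noindent\emph{Step 3: The leading term of each factor.}
Fix a scenario $b=(\lambda,y)$ and a state $\w\in y$, and consider the isolated run of $\lambda$ at $\w$. Call a family of guesses $(a_j)_{j\in K_\lambda}$ \emph{successful} if all members of $K_\lambda$ pass and $O_\lambda$ carries $*$ in round~1. In that case no alarm is ever sent. Together with Step~1, this shows that $O_\lambda$ carries $s$ exactly when the guesses are successful. Therefore
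\[
Z_\lambda(\w)=\sum_{\text{successful }(a_j)}\ \prod_{j\in K_\lambda}p_j(a_j).
\]
The set of successful families does not depend on $\varepsilon$ or $u$.

The family with $a_j=b$ for all $j$ is successful. Indeed, $b$ fits every member at $\w$, and it labels by $*$ both $O_\lambda$ and the channels that come from outside $K_\lambda$. This family contributes $\varepsilon^{d_\lambda}u_b$, where
\[
d_\lambda=k^2|O_\lambda|+|K_\lambda|^2.
\]
We claim that every other successful family carries a higher power of $\varepsilon$. Write $a_j=(\kappa_j,x_j)$. The power is
\begin{equation}\label{eq:power}
k^2\sum_{j\in K_\lambda}o_j(\kappa_j)+\sum_{j\in K_\lambda}|K_{\kappa_j}|.
\end{equation}
The first sum counts the channels of $O_\lambda\cup H_\lambda$ that carry $*$ in round~1, and these include all of $O_\lambda$.

\emph{Case I: some channel of $H_\lambda$ carries $*$ in round~1.} Then \eqref{eq:power} is at least $k^2|O_\lambda|+k^2+|K_\lambda|$. This exceeds $d_\lambda$, because $|K_\lambda|\le k$.

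\emph{Case II: every channel of $H_\lambda$ carries the guess of its speaker in round~1.} A member of $K_\lambda$ who hears such a channel passes only if he made the same guess. By the definition of a source, these channels connect $K_\lambda$. So all members made one guess $a=(\kappa,x)$. It fits them all, which gives $K_\lambda\subseteq K_\kappa$ and $x\subseteq y$. Now \eqref{eq:power} equals $k^2|O_\lambda|+|K_\lambda||K_\kappa|$, which exceeds $d_\lambda$ unless $K_\kappa=K_\lambda$. If $K_\kappa=K_\lambda$, then $O_\kappa$ is the set of channels of these mediators that carry $*$ in round~1, so $O_\kappa=O_\lambda$. Moreover, $x$ and $y$ are then cells of one partition, so $x=y$. Thus $a=b$.

This proves the claim. Consequently, for every scenario $b=(\lambda,y)$ there is a polynomial $\rho_b$ such that
\begin{equation}\label{eq:lead}
Z_\lambda(\w)=\varepsilon^{d_\lambda}\bigl(u_b+\varepsilon\,\rho_b(\varepsilon,u)\bigr),\qquad\w\in y.
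\end{equation}

\medskip\noindent\emph{Step 4: Exact implementation.}
Consider the system
\[
u_b+\varepsilon\,\rho_b(\varepsilon,u)=h(b)\qquad\text{for all scenarios }b.
\]
It has one unknown per equation. At $\varepsilon=0$ it is solved by $u=h$, and its Jacobian with respect to $u$ is the identity. By the implicit function theorem, it has a solution $u(\varepsilon)$ for all small $\varepsilon$, with $u(\varepsilon)\to h$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $u(\varepsilon)$ is strictly positive and the lotteries \eqref{eq:guess} are valid.

If $\w\in S_i$ and $\kappa\in\cK_i$, then $(\kappa,F_\kappa(\w))$ is a scenario. Lemma~\ref{lem:factor} and Eq.~\eqref{eq:lead} give
\[
L_i(\w)=\prod_{\kappa\in\cK_i}\varepsilon^{d_\kappa}\,h(\kappa,F_\kappa(\w))>0,\qquad\w\in S_i.
\]
Together with Step~2, this is Eq.~\eqref{eq:zeros}. In a ratio $L_i(\w)/L_i(\w')$ the powers of $\varepsilon$ cancel, so the choice of $h$ gives Eq.~\eqref{eq:ratios}. Hence the protocol and $s$ implement $\JB$. \qed

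\subsection{The proof of Theorem~\ref{th:convex}}\label{app:convex}

Let $\alpha_{i,P}(\w)$ be the exponent vector of the product in Eq.~\eqref{eq:Q}. Suppose that a joint belief is implemented with factors $Z_\kappa$, and let $z_{\kappa,x}$ be the value of $Z_\kappa$ on $x$. If $P\in\cP_i$ meets $\Omega_+$, the factors of the inactive sources are positive constants on $P$, and they cancel in Eq.~\eqref{eq:bayes}. Thus $Q_{i,P}(z)>0$ and
\begin{equation}\label{eq:param}
\JB_{i,P}(\w)=\mu(\w\mid P)\,\frac{z^{\alpha_{i,P}(\w)}}{Q_{i,P}(z)}.
\end{equation}
Statement (i) trivially implies (ii).

\heading{(iii) implies (i).}
Take a convex combination of two implementable joint beliefs with the same sets $S_0,\dots,S_n$. It has these sets as well, so it satisfies \SUP. By Eq.~\eqref{eq:param}, its beliefs have the form $\mu(\w\mid P)\,r\bigl(Q_{i,P},\alpha_{i,P}(\w)\bigr)$ for a single function $r\ge0$.

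Fix $\alpha_Q\in A_Q$ for each $Q\in\cQ$. Since $\delta=0$, the vectors $\alpha-\alpha_Q$, indexed by $Q\in\cQ$ and $\alpha\in A_Q\setminus\{\alpha_Q\}$, are linearly independent. So for any real numbers $\xi(Q,\alpha)$ there is a vector $\theta$ with
\[
\theta\cdot(\alpha-\alpha')=\xi(Q,\alpha)-\xi(Q,\alpha')\qquad\text{for all }Q\in\cQ\text{ and }\alpha,\alpha'\in A_Q.
\]
Take $\xi=\log r$ where $r$ is defined and positive, and $\xi=0$ elsewhere. Then $h(\kappa,x)=\exp\theta_{\kappa,x}$ satisfies \eqref{eq:h} with $\eta=0$ for the combination, since inactive sources contribute nothing to that sum. So \BAL{} holds, and Theorem~\ref{th:main} applies.

\heading{(ii) implies (iii).}
For every strictly positive $z$, Eq.~\eqref{eq:param} defines a full-support joint belief that satisfies \BAL. It is implementable by Theorem~\ref{th:main}. Conversely, every implementable full-support joint belief arises from a strictly positive $z$. Hence (ii) says that the set
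\[
\mathcal R=\Bigl\{\bigl(z^\alpha/Q(z)\bigr)_{Q\in\cQ,\ \alpha\in A_Q}: z\text{ strictly positive}\Bigr\}
\]
is convex.

We use two observations. First, if a smooth image of $\mathbb R^d$ is convex, then its affine hull has dimension at most $d$. Otherwise the image would be a null subset of its hull with nonempty relative interior. Second, if $z=\exp\theta$ coordinatewise, then the block of coordinates indexed by $Q$ depends only on the numbers $\theta\cdot(\alpha-\alpha')$ with $\alpha,\alpha'\in A_Q$. In particular, $\mathcal R$ is a smooth image of $W$.

\medskip\noindent\emph{Step 1: Each $A_Q$ is affinely independent.}
The projection of $\mathcal R$ on block $Q$ is convex. A linear functional on this block takes the value $G(z)/Q(z)$, where $G$ is a polynomial with exponents in $A_Q$. It is constant exactly when $G$ is a scalar multiple of $Q$. So the projection has affine dimension $|A_Q|-1$. By the two observations, the differences of the elements of $A_Q$ span a space of at least this dimension.

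\medskip\noindent\emph{Step 2: Each $Q\in\cQ$ is irreducible over $\mathbb R$.}
Suppose that $Q=GG'$ with both factors nonconstant. As $Q$ has degree at most one in each variable, the factors share no variable. No variable divides $Q$, because its cell $P$ meets at least two cells of each active source. So $G$ has two distinct exponents $\beta,\beta'$, and $G'$ has two distinct exponents $\gamma,\gamma'$. Then $\beta+\gamma$, $\beta'+\gamma'$, $\beta+\gamma'$, and $\beta'+\gamma$ are four distinct elements of $A_Q$. The first two have the same sum as the last two, contrary to Step~1.

\medskip\noindent\emph{Step 3: The dimension of $\mathcal R$.}
A linear functional on $\mathcal R$ takes the value $\sum_QG_Q/Q$, where $G_Q$ has exponents in $A_Q$. Suppose that it is constant. Clearing denominators gives a polynomial identity, which shows that each $Q$ divides $G_Q\prod_{Q'\ne Q}Q'$. The members of $\cQ$ are irreducible. No two are proportional, since they are distinct and all equal one at $z=(1,\dots,1)$. Hence $Q$ divides $G_Q$, and a comparison of degrees shows that $G_Q$ is a scalar multiple of $Q$.

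The functionals that are constant on $\mathcal R$ thus form a space of dimension $|\cQ|$, so $\mathcal R$ has affine dimension $\sum_Q(|A_Q|-1)$. By the two observations, this is at most $\dim W$. Therefore $\delta=0$. \qed

\subsection{The proof of Corollary~\ref{cor:forest}}\label{app:forest}

The members of $\cQ$ are the distinct linear forms $\sum_f\mu(f\mid P)z_f$ with at least two terms. So $\Gamma_\mu$ has $|\cQ|+|F|$ vertices and $\sum_Q|A_Q|$ edges. Let $c$ be its number of components. The space $W$ consists of the vectors whose coordinates sum to zero on the $F$-cells of each component, so $\dim W=|F|-c$. Thus
\[
\delta=\#\text{edges}-\#\text{vertices}+c,
\]
which vanishes exactly for forests. This proves (i).

Choosing one set $P$ for each distribution embeds $\Gamma_\mu$ in $\Gamma$, which gives the first half of (ii). For the second, let $P\ne P'$ be sets that each meet at least two cells of $F$. Without loss of generality, there is $\w\in P\setminus P'$. Put $f=F(\w)$. Raising the weight of $\w$ strictly raises $\mu(f\mid P)$ and does not change $\mu(f\mid P')$. Hence the homogeneous polynomial
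\[
\mu(f\cap P)\mu(P')-\mu(f\cap P')\mu(P)
\]
is not identically zero, and it vanishes only on a null set of priors. Outside finitely many such null sets, the sets on a cycle of $\Gamma$ induce distinct non-degenerate distributions. The cycle then appears in $\Gamma_\mu$. \qed

\subsection{The proof of Proposition~\ref{prop:long}}\label{app:long}

Each state has a type in $\{0,\dots,m\}^2$, and distinct states may have equal types. Mediator~1 observes the first coordinate and mediator~2 the second. The player has $2m$ cells, each consisting of a first and a second state with the following types:
\begin{align*}
X_r&:\ (r,0),\ (0,r); & Y_r&:\ (r+1,0),\ (r,r)\qquad(1\le r<m);\\
U&:\ (1,0),\ (0,0); & V&:\ (m,0),\ (0,0).
\end{align*}
The prior is uniform. The target belief is $(\frac23,\frac13)$ on $V$ and uniform on every other cell.

Given a list, let $x_r,y_r,u,v$ count the comparisons of the first state with the second in the respective cells, minus those in the opposite direction. The PL product of the list is $2^v$. Balance at the cells $1,\dots,m-1$ of mediator~2 means that $x_r=-y_r$. Given this, balance at the cells $1,\dots,m$ of mediator~1 means that
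\[
u=2y_1,\qquad y_{r-1}=2y_r\quad(1<r<m),\qquad y_{m-1}=-v.
\]
Balance at the two cells indexed by $0$ then follows by counting. These equations have an integer solution with $v=1$, so \BAL{} fails. Every solution has $u=-2^{m-1}v$, so every balanced list with $v\ne0$ is longer than $2^{m-1}$. \qed

\subsection{The proof of Theorem~\ref{th:complexity}}\label{app:complexity}

\heading{Part (i).}
There are at most $n|\Omega|^2$ comparisons and $(n+1)k|\Omega|$ scenarios, and they can be listed in polynomial time. We use factor refinement \citep{BDS}: given finitely many positive integers, one can compute in polynomial time pairwise coprime integers $b_1,\dots,b_d>1$ and write each given integer as a product of their powers. Applied to the numerators and denominators of the PL function, it gives $\f(e)=\prod_rb_r^{\nu_r(e)}$ with integer exponents.

Pairwise coprime integers greater than one are multiplicatively independent, and a reversed comparison acts as a comparison with multiplicity $-1$. So \BAL{} holds if and only if each vector $\nu_r$ is orthogonal to all integer solutions $y$ of $\sum_ey_ev(e)=0$, where $v$ is as in Appendix~\ref{app:dual}. Gaussian elimination decides this. Thus \BAL{} can be tested in polynomial time for every joint belief. Under common support, Proposition~\ref{prop:common} does the same for \SUP.

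\heading{Part (ii).}
A failure of \SUP{} is certified by a splice, so the problem is in coNP. For hardness, we use the NP-complete problem of exact cover by 3-sets \citep{GJ}: given a family $\cT$ of triples in a nonempty finite set $U$, does some subfamily partition $U$?

We may assume that $|U|>3$, that $|\cT|\ge2$, and that the triples connect all elements of $U$. To ensure this, add three new elements $p,q,r$, the triple $\{p,q,r\}$, and the triples $\{p,q,j\}$ for all old elements $j$. Any exact cover must use $\{p,q,r\}$ and no other new triple, so the answer is unchanged.

The states are subsets of $U$, namely $\Omega=\{\emptyset,U\}\cup\cT$, with the uniform prior. The mediators are the elements of $U$, and mediator $j$ knows whether $j\in\w$. There is a player $i_T$ for each $T\in\cT$ and one more player $i_*$, all with the trivial partition. Each mediator $j$ has one channel that all players, and no mediators, hear. For each triple $T\ni j$, he also has a channel $c_{j,T}$, heard by the other members of $T$ and by the players $i_{T'}$ with $T'\ne T$.

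Let $\Omega_+=\{\emptyset\}$. The belief of $i_T$ is uniform on $\{\emptyset,T\}$, and the belief of $i_*$ is uniform on $\Omega\setminus\{U\}$. All PL values equal one, so \BAL{} holds. For every observer we have $R_i=U$ and $D_i=\Omega$, and observer $0$ hears all channels. There are three kinds of scenarios.
\begin{itemize}
\item A \emph{single} scenario has the mediator set $\{j\}$, no hidden channels, and the cell $\{\w:j\notin\w\}$. It comes from observer $0$ and from the players $i_T$ with $j\notin T$.
\item A \emph{$T$-scenario} has the mediator set $T$ and the hidden channels $c_{j,T}$, $j\in T$. Its cell is $\{\w:\w\cap T=\emptyset\}$ or $\{\w:T\subseteq\w\}$. It comes from $i_T$.
\item A \emph{global} scenario has the mediator set $U$, hides all channels $c_{j,T}$, and has a cell $\{\w'\}$ with $\w'\ne U$. It comes from $i_*$.
\end{itemize}

Consider an $i$-splice at $\w$. By Definition~\ref{def:splice}(iii), a $T$-scenario held by one mediator is held by all members of $T$. By connectedness, a global scenario held by one mediator is held by all, and then $\w\ne U$. By Definition~\ref{def:splice}(ii), global scenarios can occur only if $i=i_*$, and $T$-scenarios only if $i\in\{i_T,i_*\}$.

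It follows that a $0$-splice forces $\w=\emptyset$ and that an $i_T$-splice forces $\w\in\{\emptyset,T\}$. So \SUP{} fails exactly when there is an $i_*$-splice at the state $U$. In such a splice, no mediator holds a single or a global scenario, and the triples whose scenarios are held partition $U$. Conversely, given an exact cover, assign to the members of each of its triples $T$ the $T$-scenario with the cell $\{\w:T\subseteq\w\}$. The speaker and the listening mediators of $c_{j,T}$ hold the same scenario if $T$ is in the cover, and they all label it by $*$ otherwise. The channels that $i_*$ hears are labeled by $*$. So this is an $i_*$-splice at $U$.

By Theorem~\ref{th:main}, the joint belief is implementable if and only if there is no exact cover. \qed

\end{document}
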